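\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{A Randomized Newton Based Multiplier Method for Image Restoration below the $n^{3/2}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton based augmented Lagrangian methods are used when total variation restoration must be solved to high accuracy. We study the worst-case cost of this task. For a square image with $n$ pixels, we prove that the isotropic ROF problem can be solved to accuracy $\varepsilon$ with $O(n^{1.45})$ operations, times a factor that is polylogarithmic in $1/\varepsilon$ and in the size of the data. The same bound holds for every augmented Lagrangian subproblem, uniformly in the penalty parameter, and for every convex Lipschitz energy with a fixed stencil and box constraints. No strict complementarity is assumed. The best exponent known for linear programs with planar structure is $3/2$, and we also improve it for planar flow problems with a fixed number of commodities, with constraints satisfied up to $\varepsilon$. The method eliminates the interiors of small cells, smooths the resulting value functions by a Laplace transform, and updates the interface multipliers by Newton steps. It is randomized, works in exact real arithmetic and uses fast matrix multiplication.
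\end{abstract}

\section{Introduction}

The total variation (TV) model of Rudin, Osher and Fatemi \cite{ROF} is a standard test problem for nonsmooth convex optimization. First-order methods \cite{CP} need $O(n)$ operations per step for $n$ pixels, but their worst-case iteration bounds are polynomial in $1/\varepsilon$. So is the bound $\tO(n^{4/3}\varepsilon^{-8/3})$ of \cite{CMMP}. For high accuracy one turns to semismooth Newton methods \cite{HS}, or to the augmented Lagrangian method (ALM) \cite{Roc} with Newton solvers for the subproblems.

The latter approach was studied by Sun \cite{Sun}. For the isotropic model, the local linear rate in \cite{Sun} requires a strict complementarity assumption and does not count the inner work. The experiments there show that this work grows quickly with the accuracy, far more than for the anisotropic model. Anisotropic denoising reduces to maximum flow \cite{CD}, whereas no such reduction is available in the isotropic case. This leads to the question of the present paper. How many operations does it take to solve the isotropic problem, or an ALM subproblem with an arbitrarily large penalty, to high accuracy for all data?

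The known answers come from interior point methods with nested dissection \cite{Geo}. Goldfarb and Yin \cite{GY} used this combination for TV, with $\tO(\sqrt n)$ Newton steps of cost $O(n^{3/2})$. The closest work to ours is that of Dong, Goranci, Li, Sachdeva and Ye \cite{DGLSY}. They solve linear programs with $O(n^{a})$ separators in time $\tO(n+n^{1/2+2a})$. This is $\tO(n^{3/2})$ for planar problems and $\tO(n^{11/6})$ on three-dimensional grids. They describe the bound as a natural barrier for such methods, since each of the $\sqrt n$ steps multiplies a vector by a dense matrix of order $n^{a}$. We know of no smaller exponent for the isotropic ROF model at high accuracy.

In this paper we pass this barrier by taking fewer Newton steps. Our contributions are the following. First, we show that every convex Lipschitz energy with a fixed stencil on a square grid can be minimized over a box with $O(n^{1.45}\log^C(1/\varepsilon))$ operations, with high probability (Theorem \ref{thm:main}). Only function values are used. Second, we obtain the exponent $1.8$ on cubic grids (Theorem \ref{thm:3d}). Third, we deduce the exponent $1.45$ for isotropic TV restoration and its ALM subproblems, with a fixed blur width and an a priori bound on the solution (Corollary \ref{cor:tv}). We also deduce it for planar flows with a fixed number of commodities and $\varepsilon$-feasibility (Corollary \ref{cor:flow}), for which \cite{DGLSY} gives $3/2$. These are complexity results. The constants and logarithmic factors are large, and we make no claim about practical speed.

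The idea is as follows. We cut the image into $T\times T$ cells and minimize out their interiors, which leaves $O(n/T)$ unknowns. The entropic barrier of Bubeck and Eldan \cite{BE,Che} has a parameter equal to the dimension, so $\tO(\sqrt{n/T})$ Newton steps suffice for the reduced problem. The derivatives of this barrier are expensive, but their cost depends polynomially on $T$ and only logarithmically on $n$. Moreover, an average cell needs new derivatives only $\tO(\sqrt T)$ times. Hence $T$ can be a fixed power of $n$.

The tools come from earlier work. Interface multipliers are classical in domain decomposition, and were used for TV in \cite{LPP}. The link between annealing and the entropic barrier is developed in \cite{KaV,AH,BdK}. Barriers of small parameter for the individual terms of a sum appear in \cite{DJLPY}, where the aim is to save oracle calls. Our potential function and update schedule adapt the robust interior point method \cite{CLS,LSZ,DLY,LVt} to inexact derivatives. The low-rank updates of nested dissection follow \cite{DGLSY}. The sampler is the proximal sampler \cite{LST,CCSW} in the form of \cite{KVZ,KV1,KV2}, and covariance estimation along such a chain is studied in \cite{KZ}. We prove the versions that we need.

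The rest of the paper is organized as follows. Section \ref{sec:model} introduces the models and the reduced problem. Section \ref{sec:newton} presents the multiplier method, and Section \ref{sec:sample} computes its derivatives by sampling. Section \ref{sec:conv} proves the complexity bounds. Section \ref{sec:app} contains the applications, and Section \ref{sec:concl} concludes.

\section{Image Restoration and Local Convex Energies}\label{sec:model}

Let $\Omega=\{0,\dots,N\}^2$ and $n=(N+1)^2$. Let $\nabla$ be the forward difference gradient with Neumann boundary conditions, and let $|\cdot|$ be the Euclidean norm. The isotropic restoration model of \cite{Sun} is
\begin{equation}\label{eq:P}
\min_u\ D(u)+\alpha\sum_{i\in\Omega}|(\nabla u)_i|,\qquad D(u)=\tfrac12|Ku-z|^2+\tfrac\mu2|\nabla u|^2, \tag{P}
\end{equation}
with $\alpha>0$ and $\mu\ge0$. The ROF model is the case $K=I$, $\mu=0$. After the splitting variable is eliminated, the ALM subproblem with multiplier $\lambda$ and penalty $\sigma>0$ reads
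\begin{equation}\label{eq:A}
\min_u\ D(u)+\sum_{i\in\Omega}\ \max_{|w|\le\alpha}\Big(\langle w,(\nabla u)_i\rangle-\frac{|w-\lambda_i|^2}{2\sigma}\Big). \tag{A}
\end{equation}
We treat both as instances of a general problem. Throughout, $q\ge1$ is a fixed integer.

\begin{definition}[Local energy]
A local energy is a function
\[
\mathcal E(u)=\sum_e\varphi_e(u_e),\qquad u:\Omega\to[0,1]^q .
\]
Here $e$ runs over the $N^2$ unit squares of the grid, and $u_e$ collects the values of $u$ at the corners of $e$. Each $\varphi_e:[0,1]^{4q}\to[-1,1]$ is convex and $1$-Lipschitz.
\end{definition}

We count operations on real numbers. Arithmetic, comparisons, square roots, $\exp$, $\log$, drawing a uniform or Gaussian number, and evaluating one $\varphi_e$ each have unit cost.

\begin{definition}[Admissible exponent]
A number $c\ge2$ is admissible if there are a constant $C$ and a randomized algorithm with the following property. For every local energy and all $\varepsilon,p\in(0,\frac12)$, it always stops within $O(N^c\log^C\frac{N}{\varepsilon p})$ operations, and with probability at least $1-p$ it returns $u:\Omega\to[0,1]^q$ with $\mathcal E(u)\le\min\mathcal E+\varepsilon$.
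\end{definition}

Some finite exponent is admissible. Indeed, a Lipschitz convex function can be minimized over a cube from its values, in time polynomial in the dimension and in $\log(1/\varepsilon)$ \cite{GLS,LSV}. We will use one admissible exponent to construct a better one.

\subsection{The Reduced Problem}

After padding with zero terms, let $N\ge2$ be a power of two. Let $T\le N^{1/4}$ also be a power of two. Group the unit squares into $B=(N/T)^2$ cells $P$ of size $T\times T$. Let $y$ collect the unknowns on the cell boundaries, and let $R_Py\in\R^{d-1}$ be those on the boundary of $P$, where $d=4qT+1$. For $x\in[0,1]^{d-1}$ put
\[
g_P(x)=\min\Big\{\sum_{e\subset P}\varphi_e(u_e)\ :\ u\text{ has values in }[0,1]^q,\ u=x\text{ on the boundary of }P\Big\}.
\]
This function is convex and continuous, $|g_P|\le T^2$, and
\begin{equation}\label{eq:red}
\min\mathcal E=\min_y\sum_Pg_P(R_Py).
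\end{equation}
Evaluating $g_P(x)$ amounts to minimizing a local energy on a grid of side $T$.

Give each cell its own copy $x_P$ of its boundary values, with a multiplier $s_P$ for the constraint $x_P=R_Py$. The dual problem is
\[
\min\ \sum_P\max_x\big(\langle s_P,x\rangle-g_P(x)\big)\quad\text{subject to}\quad\sum_PR_P^Ts_P=0.
\]
We now smooth the inner maxima at an inverse temperature $t$, and absorb the factor $t$ into $s_P$.

\subsection{Smoothing by the Laplace Transform}

Fix a cell and drop its index. Let
\[
\mK=\{X=(x,\zeta)\ :\ x\in[0,1]^{d-1},\ \zeta\ge g(x)\}\subset\R^d .
\]
For $\theta=(s,-t)$ with $t>0$ define
\[
A(\theta)=\log\int_{\mK}e^{\langle\theta,X\rangle}dX,\qquad \pi_\theta(dX)=e^{\langle\theta,X\rangle-A(\theta)}\mathbf 1_{\mK}(X)\,dX .
\]
The probability measure $\pi_\theta$ is log-concave. Under it, $x$ has density proportional to $e^{\langle s,x\rangle-tg(x)}$, and $t(\zeta-g(x))$ is a standard exponential variable independent of $x$. Its mean is $M(\theta)=A'(\theta)$ and its covariance is $\Gamma(\theta)=A''(\theta)$. We write $m(\theta)$ and $\Sigma(\theta)$ for the mean and covariance of $x$ alone.

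Put $\|v\|_G^2=v^TGv$ and $\|v\|_\theta=\|v\|_{\Gamma(\theta)}$. We write $G'\approx_aG$ if $(1-a)G\preceq G'\preceq(1+a)G$. Since $\Sigma$ is a principal block of $\Gamma$, the $x$-part $w_x$ of any vector $w$ satisfies
\begin{equation}\label{eq:block}
\|w_x\|_{\Sigma^{-1}}\le\|w\|_{\Gamma^{-1}} .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $M=M(\theta)$ and $\Gamma=\Gamma(\theta)$.
\begin{enumerate}
\item[(i)] If $r=\|v\|_\theta<1$, then $A(\theta+v)-A(\theta)-\langle M,v\rangle\le-r-\log(1-r)$, and
\[
(1-r)^2\Gamma\preceq\Gamma(\theta+v)\preceq(1-r)^{-2}\Gamma,\qquad\|M(\theta+v)-M-\Gamma v\|_{\Gamma^{-1}}\le\frac{r^2}{1-r}.
\]
\item[(ii)] We have $\|\theta\|_\theta^2\le d$, and $\langle\theta,X-M\rangle\le d$ for all $X\in\mK$.
\item[(iii)] If $\|X-M\|_{\Gamma^{-1}}\le\frac13$, then $X\in\mK$.
\end{enumerate}
\end{lemma}

\begin{proof}
A centered real log-concave variable $Y$ satisfies $\E Y^3\le2(\E Y^2)^{3/2}$ \cite{BE}. Also $A\to\infty$ as $t\to0$. Hence $A$ is self-concordant, and (i) lists standard consequences \cite{NN}.

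If $X$ has a log-concave density $f$ on $\R^d$, then $\Var\log f(X)\le d$ \cite{FMW}. This is the first claim in (ii). It implies $\frac{d}{da}\langle\theta,M(a\theta)\rangle\le d/a^2$. Integrate over $a\in[1,\infty)$. Since $\langle\theta,M(a\theta)\rangle\to\max_{\mK}\langle\theta,\cdot\rangle$, the second claim follows.

For (iii), let $Y=\langle v,X-M\rangle$ have variance one under $\pi_\theta$, and suppose that $Y\ge-a$ on $\mK$. Then
\[
0\le\E(Y+a)(Y-1/a)^2=\E Y^3+a-1/a\le2+a-1/a,
\]
so $a\ge\sqrt2-1>\frac13$. Thus every closed half-space containing $\mK$ contains the ellipsoid in (iii).
\end{proof}

Define the length of a polygon $\theta_0,\dots,\theta_j$ as $\sum_i\|\theta_i-\theta_{i-1}\|_{\theta_{i-1}}$. Suppose that a polygon of length at most $a\le\frac14$ leads from $\theta$ to $\theta'$. Applying (i) to each segment, and using $\prod(1-r_i)\ge1-\sum r_i$, we get
\begin{equation}\label{eq:poly}
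\begin{gathered}
(1-a)^2\Gamma(\theta')\preceq\Gamma(\theta)\preceq(1-a)^{-2}\Gamma(\theta'),\\
\|M(\theta)-M(\theta')\|_{\Gamma(\theta')^{-1}}\le2a,\qquad\|\theta-\theta'\|_{\theta'}\le2a .
\end{gathered}
\end{equation}

\section{The Multiplier Method with Inexact Newton Steps}\label{sec:newton}

Let $c_0>0$ be a sufficiently small absolute constant. Let $C_1$ be a sufficiently large integer, depending on $c_0$ and $q$. We set
\begin{equation}\label{eq:par}
\Lambda=C_1\Big\lceil\log\frac N\varepsilon\Big\rceil,\qquad\kappa=\frac\Lambda{c_0},\qquad\eta=\frac{c_0}\kappa,\qquad h=\frac{c_0\eta}{\sqrt{Bd}},\qquad t_0=\frac\eta{2T^2}.
\end{equation}
From now on, $\tO$ hides factors polynomial in $\Lambda$. The number of steps $k_{\max}$ is the least $k$ with $(1+h)^kt_0\ge4Bd/\varepsilon$. Thus
\begin{equation}\label{eq:kmax}
k_{\max}=\tO(\sqrt{Bd})=\tO(N/\sqrt T).
\end{equation}

\subsection{The Newton Step}

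The state consists of $t$, $y$ and multipliers with $\sum_PR_P^Ts_P=0$. Let $m_P$ and $\Sigma_P$ be the exact moments of cell $P$ at $\theta_P=(s_P,-t)$. The optimality condition of the smoothed dual problem is $m_P=R_Py$ for all $P$. We measure its violation by
\[
r_P=m_P-R_Py,\qquad\gamma_P=\|r_P\|_{\Sigma_P^{-1}},\qquad\Psi=\sum_P\cosh(\kappa\gamma_P).
\]
We will maintain $\Psi\le2B$. This implies $\gamma_P\le\log(4B)/\kappa\le c_0$ for all $P$.

We start from $t=t_0$, $s=0$ and $y=(\frac12,\dots,\frac12)$. The density of $x$ then lies between $e^{-\eta}$ and $e^\eta$ in each cell. Comparison with the uniform distribution gives $\gamma_P\le e^{\eta/2}(e^\eta-1)\le2\eta$. So $\Psi\le2B$ holds initially.

The algorithm only has estimates $\bar m_P$ and $\bar\Sigma_P$. It computes
\begin{equation}\label{eq:v}
\begin{gathered}
\bar r_P=\bar m_P-R_Py,\qquad\bar\gamma_P=\|\bar r_P\|_{\bar\Sigma_P^{-1}},\qquad\bar Z^2=\sum_P\cosh^2(\kappa\bar\gamma_P),\\
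v_P=-\frac{\eta\sinh(\kappa\bar\gamma_P)}{\bar Z\,\bar\gamma_P}\,\bar r_P,
\end{gathered}
\end{equation}
with $v_P=0$ if $\bar r_P=0$. The Newton system is $\bar\Sigma_P\,\delta s_P-R_P\,\delta y=v_P$ together with $\sum_PR_P^T\delta s_P=0$. Its Schur complement form is
\begin{equation}\label{eq:newton}
\Big(\sum_PR_P^T\bar\Sigma_P^{-1}R_P\Big)\delta y=-\sum_PR_P^T\bar\Sigma_P^{-1}v_P,\qquad\delta s_P=\bar\Sigma_P^{-1}(v_P+R_P\,\delta y).
\end{equation}
The new state is
\begin{equation}\label{eq:update}
t^+=(1+h)t,\qquad s_P^+=(1+h)s_P+\delta s_P,\qquad y^+=y+\delta y,
\end{equation}
and the constraint on $s$ is preserved. Since $\sum_P\|\delta s_P\|^2_{\bar\Sigma_P}=\sum_P\langle\delta s_P,v_P\rangle$, we have
\begin{equation}\label{eq:size}
\sum_P\|\delta s_P\|_{\bar\Sigma_P}^2\le\sum_P\|v_P\|_{\bar\Sigma_P^{-1}}^2\le\eta^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that $\Psi\le2B$ and that
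\begin{equation}\label{eq:valid}
\bar\Sigma_P\approx_{4\eta}\Sigma_P,\qquad\|\bar m_P-m_P\|_{\Sigma_P^{-1}}\le4\eta\qquad\text{for all }P.
\end{equation}
Then the new state satisfies $\Psi^+\le2B$.
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute and independent of $c_0$. In each cell choose coordinates with $\Sigma_P=I$. Let $\psi(w)=\cosh(\kappa|w|)$ and $F(w)=\sinh(\kappa|w|)\,w/|w|$. Then
\[
\psi'=\kappa F,\qquad\|F'\|\le\kappa\psi,\qquad|F|^2=\psi^2-1,\qquad\psi(w+w')\le e^{\kappa|w'|}\psi(w).
\]
Write $\psi_P=\psi(r_P)$ and $Z^2=\sum_P\psi_P^2$, so that $Z^2\ge B$.

By \eqref{eq:valid}, $\bar\Sigma_P^{-1/2}\bar r_P=r_P+O(\eta)$. Since $\kappa\eta=c_0$, we get $\bar Z=(1+O(c_0))Z$ and
\[
v_P=-\frac\eta{\bar Z}\,\bar\Sigma_P^{1/2}F\big(\bar\Sigma_P^{-1/2}\bar r_P\big)=-\frac\eta Z\big(F(r_P)+O(c_0\psi_P)\big).
\]
Therefore
\begin{equation}\label{eq:descent}
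\kappa\sum_P\langle F(r_P),v_P\rangle=-c_0(Z-B/Z)+O(c_0^2Z).
\end{equation}

The parameter changes by $h\theta_P+(\delta s_P,0)$. By Lemma \ref{lem:basic}(ii) and \eqref{eq:size}, this change has local norm $\rho_P\le h\sqrt d+|\delta s_P|=O(\eta)$. Lemma \ref{lem:basic}(i) and \eqref{eq:block} give $m_P^+=m_P+\delta s_P+O(h\sqrt d+\rho_P^2)$. The Newton system then yields
\[
r_P^+=r_P+v_P+O\big(\eta|\delta s_P|+h\sqrt d\big).
\]
The new covariance changes the norm by a factor of at most $1+2\rho_P$, and $|r_P^+|=O(c_0)$. Hence
\[
\gamma_P^+\le|r_P+v_P|+O\big(c_0|\delta s_P|+h\sqrt d\big).
\]
Now expand $\psi(r_P+v_P)$ to second order and use $\kappa|v_P|=O(c_0)$. We obtain
\[
\cosh(\kappa\gamma_P^+)\le\psi_P+\kappa\langle F(r_P),v_P\rangle+O\Big(\kappa\psi_P\big(c_0|v_P|+c_0|\delta s_P|+h\sqrt d\big)\Big).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:size} and $h\sqrt{Bd}=c_0\eta$, the last terms sum to $O(c_0^2Z)$. With \eqref{eq:descent} and small $c_0$, we arrive at
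\[
\Psi^+\le\Psi-c_0(Z/2-B/Z).
\]
If $Z^2\ge2B$, then $\Psi^+\le\Psi$. Otherwise $\Psi\le\sqrt BZ\le\sqrt2B$, and $\Psi^+\le\sqrt2B+c_0\sqrt B\le2B$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\Psi\le2B$, then all entries of $y$ lie in $[0,1]$, and $\sum_Pg_P(R_Py)\le\min\mathcal E+2Bd/t$.
\end{lemma}

\begin{proof}
Let $X_P=M(\theta_P)-\Gamma(\theta_P)(\Sigma_P^{-1}r_P,0)$. Its $x$-part is $R_Py$, and its distance from $M(\theta_P)$ in the $\Gamma(\theta_P)^{-1}$ norm is $\gamma_P\le\frac13$. So $X_P\in\mK_P$ by Lemma \ref{lem:basic}(iii), which proves the first claim. Let $y^*$ solve \eqref{eq:red}. By Lemma \ref{lem:basic}(ii),
\begin{align*}
\langle s_P,R_Py\rangle-tg_P(R_Py)&\ge\langle\theta_P,X_P\rangle\ge\langle\theta_P,M(\theta_P)\rangle-\sqrt d\\
&\ge\langle s_P,R_Py^*\rangle-tg_P(R_Py^*)-2d .
\end{align*}
The multiplier terms vanish when we sum over $P$.
\end{proof}

\subsection{Refreshing the Derivatives}

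We call $(\bar M,\bar\Gamma)$ \emph{accurate at} $\theta$ if $\bar\Gamma\approx_\eta\Gamma(\theta)$ and $\|\bar M-M(\theta)\|_{\Gamma(\theta)^{-1}}\le\eta$. To \emph{refresh} a cell means to estimate this pair at the current $\theta_P$, and to take its $x$-parts as $\bar m_P$ and $\bar\Sigma_P$.

Define the drift of cell $P$ in step $k$ by
\[
a_P^k=2\|\delta s_P\|_{\bar\Sigma_P}+h\sqrt d .
\]
Under \eqref{eq:valid}, it bounds the local norm of the change of $\theta_P$. By \eqref{eq:size}, the vector $a^k\in\R^B$ satisfies $|a^k|\le3\eta$. Let $J=\lfloor\log_2k_{\max}\rfloor+1$. After step $k$, we refresh $P$ if
\begin{equation}\label{eq:rule}
\sum_{k-2^l<i\le k}a_P^i\ge\frac\eta{2J}\qquad\text{for some }l\ge0\text{ such that }2^l\text{ divides }k .
\end{equation}

\begin{lemma}\label{lem:sched}
Before each step, the drift of every cell since its last refresh is at most $\eta$. Between two consecutive refreshes it is at most $4\eta$. Let $n_k$ cells be refreshed after step $k$, and let \eqref{eq:rule} select cell $P$ a total of $j_P$ times. Then
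\[
\sum_k\sqrt{n_k}\le6J^2k_{\max},\qquad\Big(\sum_Pj_P^2\Big)^{1/2}\le6J^2k_{\max}.
\]
\end{lemma}

\begin{proof}
The steps since the last refresh form a disjoint union of at most $2J$ dyadic intervals, none of which triggered \eqref{eq:rule}. This gives the bound $\eta$, and one more step adds at most $3\eta$.

The sums in \eqref{eq:rule} at level $l$ form a vector of norm at most $3\eta2^l$. So this level selects at most $(6J2^l)^2$ cells at a time. It is tested at most $k_{\max}/2^l$ times, and there are $J$ levels. This proves the first inequality. The intervals of one level are disjoint, so $j_P\le(2J^2/\eta)\sum_ka_P^k$. The second inequality now follows from $|\sum_ka^k|\le3\eta k_{\max}$.
\end{proof}

\subsection{The Linear Systems}

Let $\omega(a)$ be the exponent of a matrix product with dimensions $b$, $b$ and $b^a$, in any order. It is known that $\omega$ is convex \cite{LR}, that $\omega(\frac14)=2$ \cite{Cop}, and that $\omega(1)<\frac{19}8$ \cite{VW}. Hence, for $r=O(b)$, a product with dimensions $b$, $b$ and $r$ costs
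\begin{equation}\label{eq:mm}
b^{2+o(1)}\big(1+r^{1/2}b^{-1/8}\big)
\end{equation}
operations. The same expression bounds the cost $O(r^{19/8})$ of inverting a matrix of order $r$.

\begin{lemma}\label{lem:nd}
The matrix in \eqref{eq:newton} can be stored so that one solve costs $O(N^2\log N)$, and replacing $j\ge1$ of the blocks $\bar\Sigma_P^{-1}$ costs $N^{2+o(1)}\sqrt j$. The initialization costs $O(N^{19/8})$.
\end{lemma}

\begin{proof}
Consider the quadtree whose leaves are the cells. For a leaf put $S_P=\bar\Sigma_P^{-1}$. For an inner node $Q$, which is a square of side $b$, let $G$ be the sum of the matrices $S$ of its four children, padded with zeros. Then $G$ is positive definite of order $O(b)$. Let block 2 of $G$ correspond to the boundary of $Q$, and block 1 to the remaining unknowns. We store $G$, $G_{11}^{-1}$ and
\[
S_Q=G_{22}-G_{21}G_{11}^{-1}G_{12}.
\]
At the root we also store $S_Q^{-1}$. Computing these matrices costs $O(b^{19/8})$ per node. Forward and backward substitution cost $O(b^2)$ per node. There are $(N/b)^2$ nodes of side $b$, which gives the bounds for the initialization and for a solve.

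Suppose that $G$ changes by $UV^T$, where $U$ and $V$ have $r$ columns. The matrix $W=I+V_1^TG_{11}^{-1}U_1$ is invertible, because the old and the new $G_{11}$ are. By the Woodbury formula, $G_{11}^{-1}$ changes by $-G_{11}^{-1}U_1W^{-1}V_1^TG_{11}^{-1}$, and $S_Q$ changes by
\[
\big(U_2-G_{21}G_{11}^{-1}U_1\big)\,W^{-1}\big(V_2^T-V_1^TG_{11}^{-1}G_{12}\big).
\]
We pass this change to the parent in factored form. If $r$ exceeds the order of $S_Q$, we first multiply the factors out and take $I$ as the second factor. The inverse at the root is updated by the Woodbury formula as well.

A node containing $j_Q$ of the changed cells thus has $r=O(\min(j_QT,b))$, and its cost is bounded by \eqref{eq:mm}. On one level, $\sum_Q\sqrt{j_Q}\le(N/b)\sqrt j$. So the level costs
\[
N^{o(1)}\big(N^2+Nb^{7/8}T^{1/2}\sqrt j\big)\le N^{2+o(1)}\sqrt j,
\]
since $b\le N$ and $T\le N^{1/4}$. There are $O(\log N)$ levels.
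\end{proof}

We summarize the method in Algorithm \ref{alg:outer}.

\begin{algorithm}[h]
\caption{Newton based multiplier method for a local energy}\label{alg:outer}
Choose the parameters \eqref{eq:par}. Set $t=t_0$, $s=0$, $y=(\frac12,\dots,\frac12)$, and refresh all cells by Algorithm \ref{alg:inner}. For $k=1,\dots,k_{\max}$ do the following.

\textbf{Step 1:} Compute $v_P$ by \eqref{eq:v} and solve \eqref{eq:newton}.

\textbf{Step 2:} Update $t$, $s$ and $y$ by \eqref{eq:update}.

\textbf{Step 3:} Refresh the cells selected by \eqref{eq:rule}, and update the factorization by Lemma \ref{lem:nd}.

\textbf{Output:} Extend $y$ into every cell by solving the cell problem to accuracy $\varepsilon/(2B)$.
\end{algorithm}

\section{Computing the Derivatives by Sampling}\label{sec:sample}

In this section we fix one cell and drop its index.

\subsection{The Markov Chain}

A \emph{preconditioner} for $\theta$ is a symmetric matrix $G$ with $\frac12G\preceq\Gamma(\theta)\preceq2G$. Let $\delta=1/(10d\sqrt\Lambda)$. One move of the chain from $X\in\mK$ draws
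\[
Y\sim\mathcal N(X+\delta^2G\theta,\ \delta^2G).
\]
It then draws independent \emph{trials} from $\mathcal N(Y,\delta^2G)$ until one lies in $\mK$, and goes to that point. Let $\mQ$ be the transition operator.

\begin{lemma}\label{lem:chain}
The chain is reversible with respect to $\pi_\theta$ and has the following properties.
\begin{enumerate}
\item[(i)] On the functions of mean zero in $L^2(\pi_\theta)$, the norm of $\mQ$ is at most $(1+c_1\delta^2/\log d)^{-1}$, where $c_1>0$ is an absolute constant.
\item[(ii)] Suppose that the initial law has a density $f$ with respect to $\pi_\theta$, and that $\|f\|_{L^\Lambda(\pi_\theta)}\le2$. Then the number $\tau$ of trials in any given move satisfies $\E\min(\tau,e^\Lambda)\le74$. In particular, $\mathbb P(\tau>e^\Lambda)\le74e^{-\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose coordinates with $G=I$, and let $\phi$ be the density of $\mathcal N(0,\delta^2I)$. If $X\sim\pi_\theta$, completing the square shows that $(X,Y)$ has the density
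\begin{equation}\label{eq:joint}
\mathbf 1_{\mK}(X)\,\phi(X-Y)\,e^{\langle\theta,Y\rangle-\delta^2|\theta|^2/2-A(\theta)} .
\end{equation}
So the trials sample $X$ given $Y$. The chain is therefore a two-block Gibbs sampler, and $\mQ$ is self-adjoint and positive semidefinite.

(i) Let $w$ be bounded with mean zero, and put $\hat w(Y)=\E[w(X)\mid Y]$. Then $\langle w,\mQ w\rangle=\Var\hat w$ and $\hat w'(Y)=\delta^{-2}\Cov(w(X),X\mid Y)$. A Gaussian conditioned on a convex set has no larger covariance than before \cite{BL}. Thus $|\hat w'|^2\le\delta^{-2}\Var(w\mid Y)$.

By Klartag's theorem \cite{Kla}, the Poincar\'e constant of a log-concave law on $\R^d$ is at most $O(\log d)$ times the operator norm of its covariance. The law of $Y$ is log-concave with covariance at most $3I$. Hence
\[
\Var\hat w\le O(\delta^{-2}\log d)\,\E\Var(w\mid Y)=O(\delta^{-2}\log d)\,(\Var w-\Var\hat w),
\]
which proves (i).

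(ii) By Lemma \ref{lem:basic}(iii), $\mK$ contains the ball of radius $\frac15$ about $M$. So the $r$-neighborhood of $\mK$ lies in $M+(1+5r)(\mK-M)$. A change of variables and Lemma \ref{lem:basic}(ii) give
\begin{equation}\label{eq:blow}
\int_{\dist(Y,\mK)\le r}e^{\langle\theta,Y\rangle-A(\theta)}dY\le(1+5r)^d\,\E e^{5r\langle\theta,X-M\rangle}\le e^{10rd}.
\end{equation}
Let $\chi(Y)$ be the success probability of one trial. Separating $Y$ from $\mK$ by a hyperplane shows that $\chi(Y)\le\exp(-\dist(Y,\mK)^2/(2\delta^2))$. Equivalently,
\[
\chi(Y)^{1/\Lambda}\le\int_0^\infty ve^{-v^2/2}\,\mathbf 1\{\dist(Y,\mK)\le\delta\sqrt\Lambda\,v\}\,dv .
\]
Put $a=1-1/\Lambda$. In the stationary case, \eqref{eq:joint}, \eqref{eq:blow} and the choice of $\delta$ yield
\[
\E\chi(Y)^{-a}\le\int\chi(Y)^{1/\Lambda}e^{\langle\theta,Y\rangle-A(\theta)}dY\le\int_0^\infty ve^{v-v^2/2}dv\le5 .
\]
The operator $\mQ$ is a contraction on $L^\Lambda(\pi_\theta)$, so the bound on $f$ holds before every move. H\"older's inequality then gives $\E\chi(Y)^{-a^2}\le2\cdot5^a\le10$ for every move. Given $Y$, the number $\tau$ has mean $1/\chi(Y)$. Hence $\E\tau^{a^2}\le10$ by Jensen's inequality. Finally, $\min(\tau,e^\Lambda)\le e^{\Lambda(1-a^2)}\tau^{a^2}\le e^2\tau^{a^2}$.
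\end{proof}

\subsection{The Moment Estimates}

The parameters of a cell depend on the earlier samples, so those samples cannot simply be reused as starting points. Instead, we replay the history of the cell with fresh randomness.

Let $\theta_0=(0,-t_0),\theta_1,\dots,\theta_j$ be the parameters at the refreshes of the cell, with $\theta_j$ the current one. For $i\ge1$, let $G_i$ be the covariance estimate obtained at $\theta_{i-1}$. Let $G_0=\operatorname{diag}(\frac1{12}I,t_0^{-2})$. Under $\pi_{\theta_0}$, the density of $x$ is within a factor $e^\eta$ of the uniform one. Also, $t_0\zeta$ differs from an independent exponential variable by at most $\eta/2$. Hence $G_0$ is a preconditioner for $\theta_0$.

Algorithm \ref{alg:inner} uses the numbers
\[
W=d\Lambda^2+1,\qquad\nu=\lceil C_2W\Lambda^2/\eta^2\rceil=\tO(d),\qquad L=\tO(d^2).
\]
Here $C_2$ is a large constant. Using Lemma \ref{lem:chain}(i), we choose $L$ so that $\mQ^L$ has norm at most $\rho=e^{-C_2\Lambda^2}$ on the functions of mean zero.

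\begin{algorithm}[h]
\caption{Refreshing a cell at $\theta_j$}\label{alg:inner}
To test whether a trial $(x,\zeta)$ lies in $\mK$, check that $x\in[0,1]^{d-1}$ and compare $\zeta$ with an approximation of $g(x)$. Compute this approximation with accuracy and failure probability $e^{-2\Lambda}$.

\textbf{Step 1:} Draw $x$ uniformly. Let $t_0(\zeta-T^2)$ be an independent standard exponential variable.

\textbf{Step 2:} For $i=0,\dots,j$, make $L$ moves of the chain for $(\theta_i,G_i)$.

\textbf{Step 3:} Make $\nu L$ further moves for $(\theta_j,G_j)$, and record every $L$-th point as $X_1,\dots,X_\nu$.

\textbf{Output:} The empirical mean $\bar M$ and covariance $\bar\Gamma$ of $X_1,\dots,X_\nu$.
\end{algorithm}

\begin{lemma}\label{lem:moments}
Suppose that each $G_i$ is a preconditioner for $\theta_i$, that $\|\theta_{i-1}-\theta_i\|_{\theta_i}\le1/(2\Lambda)$ for $i\ge1$, and that all $\theta_i$ have $t\le8Bd/\varepsilon$. Then there is an event of probability at least $1-\tO(jd^2+d^3)e^{-\Lambda}$ on which the output is accurate at $\theta_j$. The number of trials, multiplied by the indicator of this event, has expectation $\tO(jd^2+d^3)$.
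\end{lemma}

\begin{proof}
We first consider an ideal experiment with exact membership tests. In it, stage $i\ge1$ of Step 2 starts from the law $\pi_{\theta_{i-1}}$, and Step 3 starts from $\pi_{\theta_j}$.

The law in Step 1 is $\pi_{\theta_0}$ conditioned on $\zeta\ge T^2$. This condition has probability at least $e^{-\eta}$, so the relative density is at most $2$. For $i\ge1$, put $v=\theta_{i-1}-\theta_i$ and $f=d\pi_{\theta_{i-1}}/d\pi_{\theta_i}$. By convexity of $A$ and Lemma \ref{lem:basic}(i),
\begin{align*}
\log\int f^\Lambda d\pi_{\theta_i}&=A(\theta_i+\Lambda v)-A(\theta_i)-\Lambda\big(A(\theta_i+v)-A(\theta_i)\big)\\
&\le A(\theta_i+\Lambda v)-A(\theta_i)-\langle M(\theta_i),\Lambda v\rangle\le\tfrac14 .
\end{align*}
So Lemma \ref{lem:chain}(ii) applies to all $(j+1+\nu)L=\tO(jd^2+d^3)$ moves. We exclude the event that some move needs more than $e^\Lambda$ trials. This gives the bound on the expected number of trials.

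By the choice of $L$, stage $i$ ends within total variation distance $\rho$ of $\pi_{\theta_i}$. Its end point can thus be coupled to the next starting point, except with probability $\rho$.

Next we consider the membership tests. Under $\pi_\theta$ we have $\Var(\zeta-\langle w,x\rangle)\ge t^{-2}$ for every $w$. Given the past and its $x$-part, the $\zeta$-part of a trial is therefore Gaussian with variance at least $\delta^2/(2t^2)$. It lies within $e^{-2\Lambda}$ of $g(x)$ with probability at most $2te^{-2\Lambda}/\delta\le e^{-\Lambda}$. So each test is wrong with conditional probability at most $2e^{-\Lambda}$. Altogether, the algorithm agrees with the ideal experiment outside an event of probability $\tO(jd^2+d^3)e^{-\Lambda}$.

It remains to analyze the stationary chain in Step 3. Choose affine coordinates with $M(\theta_j)=0$ and $\Gamma(\theta_j)=I$. Let $\hat X=(X,1)$, so that $\E\hat X\hat X^T=I$. Define
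\[
V(X)=\hat X\hat X^T\,\mathbf 1\{|X|\le\Lambda\sqrt d\},\qquad S=\frac1\nu\sum_{i=1}^\nu\big(V(X_i)-\E V\big).
\]
For log-concave $X$ in this position, $\mathbb P(|X|>r\sqrt d)\le e^{1-r}$ for $r>1$ \cite{LV}. Hence $\|\E V-I\|\le\eta/4$, and the truncation affects some $X_i$ with probability at most $\nu e^{1-\Lambda}$.

Each term $V(X_i)-\E V$ has norm at most $W$, and its second moment is at most $WI$. If the $X_i$ were independent, the matrix Bernstein inequality \cite{Tro} would give
\[
\mathbb P(\|S\|\ge\eta/8)\le2(d+1)\exp\Big(-\frac{\nu(\eta/8)^2}{3W}\Big).
\]
We have $\|S\|\le W$ and $\log(dW/\eta)=O(\Lambda)$. For large $C_2$, independent samples would therefore satisfy $\E\tr S^{2\Lambda}\le2(d+1)(\eta/8)^{2\Lambda}$.

For the chain, take bounded scalar functions $f_1,\dots,f_r$ and times $i_1<\dots<i_r$. Splitting off one factor at a time, by the Markov property and the choice of $L$, we find
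\[
\Big|\E\prod_lf_l(X_{i_l})-\prod_l\E f_l\Big|\le r\rho\prod_l\|f_l\|_\infty .
\]
Now $\tr S^{2\Lambda}$ is a sum of $(d+1)^{2\Lambda}$ averages of products of $2\Lambda$ matrix entries, each bounded by $W$. In every product, group the factors that belong to the same time. It follows that $\E\tr S^{2\Lambda}$ differs from its value for independent samples by at most
\[
2\Lambda\rho\,\big((d+1)W\big)^{2\Lambda}\le(\eta/8)^{2\Lambda}.
\]
By Markov's inequality, $\mathbb P(\|S\|\ge\eta/4)\le3(d+1)4^{-\Lambda}$.

Outside the exceptional events, the empirical second moment of $\hat X$ is within $\eta/2$ of $I$. Then $|\bar M|\le\eta/2$ and $\|\bar\Gamma-I\|\le\eta/2+\eta^2/4\le\eta$.
\end{proof}

\section{Convergence and Complexity of the Method}\label{sec:conv}

\begin{proposition}\label{prop:boot}
If $c$ is admissible, then so is every $c'>3-\dfrac1{2c+4}$.
\end{proposition}

\begin{proof}
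Let $T$ be the largest power of two not exceeding $N^{1/(c+2)}$. Since $c\ge2$, we have $T\le N^{1/4}$. Run Algorithm \ref{alg:outer}, and solve all cell problems by the algorithm with exponent $c$, with failure probability $e^{-2\Lambda}$. One trial then costs $\tO(T^c)$, including the $O(d^2)$ operations needed to generate it.

Call a refresh good if the event of Lemma \ref{lem:moments} occurs. We claim that \eqref{eq:valid} and $\Psi\le2B$ hold before each step, as long as all refreshes have been good. This is true initially. Suppose that it is true for all earlier steps. Then $\Psi\le2B$ follows from Lemma \ref{lem:step}. Moreover, the drifts bound the lengths of the polygons traced by the $\theta_P$. So Lemma \ref{lem:sched}, \eqref{eq:block} and \eqref{eq:poly} with $a=\eta$ give \eqref{eq:valid}.

In the same way, \eqref{eq:poly} with $a=4\eta$ verifies the hypotheses of Lemma \ref{lem:moments} at the next refresh, because $8\eta\le1/(2\Lambda)$. That refresh uses fresh randomness, so the lemma applies conditionally on the past.

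Consider the trials made during the good refreshes that precede the first bad one, if any. By Lemmas \ref{lem:sched} and \ref{lem:moments} and by \eqref{eq:kmax}, their expected number is at most
\begin{equation}\label{eq:trials}
\E\sum_P\sum_{j=0}^{j_P}\tO(jd^2+d^3)=\tO\Big(d^2k_{\max}^2+d^3\big(B+\sqrt B\,k_{\max}\big)\Big)=\tO(Bd^{7/2}).
\end{equation}
The same sum bounds the probability of a bad refresh by $\tO(Bd^{7/2})e^{-\Lambda}$. This is below $\frac1{10}$ when $C_1$ is large, and so is the probability that one of the final cell solves fails. We stop the run if the number of trials exceeds ten times the bound \eqref{eq:trials}, or if a matrix to be inverted is singular. By Markov's inequality, with probability at least $\frac7{10}$ the run is completed without any failure. In that case, Lemma \ref{lem:gap} and the choice of $k_{\max}$ give $\mathcal E(u)\le\min\mathcal E+\varepsilon$.

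We now count operations. Steps 1 and 2 of Algorithm \ref{alg:outer} and the test \eqref{eq:rule} cost $\tO(N^2)$ per iteration. By Lemmas \ref{lem:sched} and \ref{lem:nd}, all work on the factorization costs $\tO(N^{2+o(1)}k_{\max})$. The dense linear algebra of one refresh costs $\tO(d^3)$, which is dominated by the trials. So are the final cell solves. The total is
\begin{equation}\label{eq:total}
\tO\big(N^{2+o(1)}k_{\max}+Bd^{7/2}T^c\big)=\tO\big(N^{3+o(1)}T^{-1/2}+N^2T^{c+3/2}\big).
\end{equation}
For our choice of $T$, this is $\tO(N^{3-1/(2c+4)+o(1)})$. Finally, we make $O(\log(1/p))$ independent runs and keep the feasible output of least energy.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $q$ and $\beta>(1+\sqrt{23})/4=1.4489\ldots$, for example $\beta=1.45$. There are a constant $C$ and a randomized algorithm with the following property. Given a local energy on a square grid with $n$ pixels and $\varepsilon,p\in(0,\frac12)$, it uses
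\[
O\Big(n^\beta\log^C\frac1{\varepsilon p}\Big)
\]
operations, and with probability at least $1-p$ it returns $u:\Omega\to[0,1]^q$ with $\mathcal E(u)\le\min\mathcal E+\varepsilon$.
\end{theorem}

\begin{proof}
The infimum $c_*$ of the admissible exponents is finite. Proposition \ref{prop:boot} gives $c_*\le3-1/(2c_*+4)$. This means $2c_*^2-2c_*-11\le0$, so $c_*\le(1+\sqrt{23})/2<2\beta$. Take an admissible $c<2\beta$. The strict inequality absorbs the powers of $\log N$.
\end{proof}

On the cubic grid $\{0,\dots,N\}^3$, we define a local energy in the same way, with one term for each unit cube.

\begin{theorem}\label{thm:3d}
For local energies on a cubic grid with $n$ voxels, the conclusion of Theorem \ref{thm:main} holds for every $\beta>43/24$, for example $\beta=1.8$.
\end{theorem}

\begin{proof}
Use cubic cells of side $T\le N^{1/4}$. Now $B=(N/T)^3$, $d=O(T^2)$ and $|g_P|\le T^3$. We replace $T^2$ by $T^3$ in $t_0$ and in Step 1 of Algorithm \ref{alg:inner}. Then $k_{\max}=\tO(N^{3/2}T^{-1/2})$.

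Among the lemmas, only Lemma \ref{lem:nd} uses the geometry. In the octree there are $(N/b)^3$ nodes of side $b$, with matrices of order $O(b^2)$. So a solve costs $O(N^4)$, and the initialization costs $O(N^{19/4})$. By \eqref{eq:mm} with $b^2$ in place of $b$, replacing $j$ blocks costs
\[
N^{o(1)}\big(N^3b+N^{3/2}b^{9/4}T\sqrt j\big)\le N^{4+o(1)}\sqrt j
\]
on each level. If the cell problems are solved with an exponent $c\ge4$, then \eqref{eq:total} becomes
\[
\tO\big(N^{11/2+o(1)}T^{-1/2}+N^3T^{c+4}\big).
\]
Starting from any finite $c$, we take for $T$ a small positive power of $N$. This gives an algorithm with exponent $11/2$. With $c=11/2$ and $T$ of order $N^{1/4}$, both terms are at most $N^{43/8+o(1)}$.
\end{proof}

\section{Applications to Image Restoration and Planar Flows}\label{sec:app}

We return to the problems \eqref{eq:P} and \eqref{eq:A}.

\begin{corollary}\label{cor:tv}
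Let $K$ have a stencil of fixed width. Let $U\ge2$ bound $\alpha$, $\mu$ and the absolute values of the entries of $K$ and $z$. Consider \eqref{eq:P}, or \eqref{eq:A} with arbitrary $\lambda$ and $\sigma>0$, and suppose that it has a minimizer with entries in $[-U,U]$. Then, with probability at least $1-p$, a point with objective error at most $\varepsilon$ can be computed in
\[
O\Big(n^{1.45}\log^C\frac U{\varepsilon p}\Big)
\]
operations. The constants do not depend on $\lambda$ or $\sigma$.
\end{corollary}

\begin{proof}
The maximum in \eqref{eq:A} is attained at the projection of $\lambda_i+\sigma(\nabla u)_i$ onto the disc of radius $\alpha$, so it is computable in $O(1)$ operations. It is a convex $\alpha$-Lipschitz function of $(\nabla u)_i$ for all $\lambda$ and $\sigma$.

Merge square blocks of pixels of a fixed size into single grid points, so that each term involves only the corners of one unit square. Map $[-U,U]$ affinely to $[0,1]$. The sum of the terms assigned to one square is then $U^{O(1)}$-Lipschitz. Subtract its value at the center of the box, and divide all these sums by a common factor $U^{O(1)}$. The result is a local energy, and Theorem \ref{thm:main} applies.
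\end{proof}

Suppose, as in \cite{Sun}, that $H=K^TK+\mu\nabla^T\nabla$ is positive definite, say $H\succeq\varkappa I$. Then the bound on the minimizer is automatic. For both problems, the minimizer satisfies $Hu^*=K^Tz-\nabla^Tw$ with $|w_i|\le\alpha$. Hence $|u^*|\le(|K^Tz|+\alpha\sqrt{8n})/\varkappa$. An objective error $\varepsilon$ also implies $|u-u^*|^2\le2\varepsilon/\varkappa$. The extra powers of $\log n$ are absorbed by using Theorem \ref{thm:main} with $\beta<1.45$.

In particular, for data $z$ with values in $[0,1]$ and any $\alpha>0$, the isotropic ROF solution can be computed within Euclidean distance $\varepsilon$, with probability at least $1-p$, in
\[
O\Big(n^{1.45}\log^C\frac{2+\alpha}{\varepsilon p}\Big)
\]
operations.

The grid can be replaced by a planar graph. We show this for the main application of \cite{DGLSY}.

\begin{corollary}\label{cor:flow}
Consider a feasible minimum-cost fractional multicommodity flow problem on a connected planar directed graph with $n$ edges. Let the number of commodities be fixed, and let $U\ge2$ bound the absolute values of the capacities, costs and demands. With probability at least $1-p$, one can compute in $O(n^{1.45}\log^C\frac U{\varepsilon p})$ operations a nonnegative flow whose cost exceeds the optimum by at most $\varepsilon$ and whose total constraint violation is at most $\varepsilon$.
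\end{corollary}

\begin{proof}
Restrict each flow variable to $[0,U]$. Replace each vertex of degree greater than three by a path that follows the cyclic order of its edges, and put its demands at one vertex of the path. The new edges carry cost-free flows in $[-2nU,2nU]$. The graph remains planar, with degree at most three and size $O(n)$.

Add to the cost the total violation of the capacity and conservation constraints, with a weight $C_3nU^2/\varepsilon$. The cost varies by $O(nU^2)$ on the box. So, for a large constant $C_3$, every $\varepsilon$-minimizer has the required properties. After rescaling, each edge carries a vector in a unit cube of fixed dimension. The objective is a sum of convex $1$-Lipschitz functions, one for each vertex, of the vectors on the incident edges.

A planar graph of size $O(n)$ and degree at most four can be drawn in a square grid with $O(n\log^2n)$ points, with its edges along edge-disjoint grid paths that may cross. Such a drawing can be found in nearly linear time \cite{Lei,Val}. Put a copy of each edge vector at every grid point of its path, and add the Euclidean distances between consecutive copies to the objective. Evaluate each vertex function at the copies located at that vertex.

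Replacing all copies on a path by the first one does not increase the objective, by the Lipschitz bound. The new problem is therefore equivalent to the old one, and after normalization it is a local energy. Theorem \ref{thm:main} with $\beta<1.45$ completes the proof.
\end{proof}

\section{Discussion and Conclusions}\label{sec:concl}

We showed that isotropic ROF denoising and its ALM subproblems can be solved to high accuracy with $O(n^{1.45})$ operations, up to logarithmic factors, for all data and all penalty parameters. The proof uses only convexity and locality. It does not make the dense products at the top of the dissection cheaper. The gain comes from needing fewer of them, since the smoothed interface problem has a barrier parameter of order $n/T$ instead of $n$.

Several questions remain open. We have not analyzed rounding errors, and our results do not bound the work of the semismooth Newton solvers of \cite{Sun}. The size of the cells is limited by the cost of sampling. A deterministic barrier for the cell value functions, with a parameter close to their dimension and computable by linear algebra, could lower the exponent and might lead to a usable method. It is also open whether the isotropic problem can be solved as fast as one of its Newton systems, that is, with about $n^{\omega(1)/2}$ operations.

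\end{document}
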